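# BRANCHING WITHIN A POLYNOMIAL OF THE SMALLEST TREE FOR COMPLEMENTARITY KNAPSACK PROBLEMS WITH A FIXED GAP TOLERANCE

Claude

*Autonomous unpublished manuscript*

We study branch-and-bound for linear programs with nonnegative data, any number of knapsack rows, and disjoint special ordered sets of type 1. We give a branching rule that takes polynomial time per node and only fixes continuous variables at 0. If some tree of complete set branchings with $T$ leaves proves the upper bound $(1-\eta)t$, the rule proves the bound $t$ with at most $T^{2/\eta}$ leaves, whatever the numbers of rows and variables. The rule also competes with the model that has auxiliary binary variables. If an arbitrary disjunction of those variables with $D$ convex terms proves $(1-\eta)t$, the rule needs at most $D^{3\lceil\log_2q\rceil/\eta^2}$ leaves, where $q$ is the largest set size. With a further relative tolerance $\delta$ and a relaxation of size polynomial in $1/\delta$, both bounds persist when the competitor is given every facet of its single-row polytopes. The order $1/\eta^2$ in the second bound is necessary. Unless NP = RP, the order $1/\eta$ in the first is necessary for polynomial-time rules that accept general down-closed relaxations.

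**1. Introduction.** Let $M=\{1,\dots,m\}$, $N_i=\{1,\dots,n_i\}$ for $i\in M$, and $I=\{ij: i\in M,\ j\in N_i\}$. We consider the complementarity problem with $\ell$ knapsack rows,

$$\max\ \sum_{ij\in I}c_{ij}x_{ij}$$

$$\sum_{ij\in I}a^r_{ij}x_{ij}\le b_r,\qquad r=1,\dots,\ell,\tag{1}$$

$$x_{ij}x_{ij'}=0,\qquad j\ne j'\in N_i,\ i\in M,\tag{2}$$

$$0\le x_{ij}\le1,\qquad ij\in I,\tag{3}$$

where $c\ge0$, $a^r\ge0$, and $b_r>0$. By (2), the variables with first index $i$ form a special ordered set of type 1 (Beale and Tomlin 1970), which we call set $i$. The case $\ell=1$ is already NP-hard (Ibaraki 1980). De Farias, Johnson, and Nemhauser (2002) derived facets for that case, with the aim of solving (1)–(3) by branch-and-cut in the variables $x$ alone. More facets were found by de Farias et al. (2014) and Del Pia et al. (2022). The older approach (Dantzig 1960) adds binary variables $y$ with $x\le y$ and $\sum_jy_{ij}=1$.

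Two questions bear on the choice between these approaches. One is how to select the set to branch on. The other is how much is lost with $y$, since a mixed-integer solver can branch on arbitrary disjunctions of $y$, while the continuous model can only fix variables at 0.

On the first question, Dey et al. (2021) asked how far a branching rule can be from the smallest tree. They analyzed strong branching for vertex cover and computed smallest trees in exponential time. They, and Cheng and Basu (2026), also showed that strong branching can be exponentially far from optimal. For general 0–1 programs, small trees are hard to find (Gläser and Pfetsch 2024). The best general guarantee that we know comes from the recursive search of Beame and Pitassi (1996). Carried over to our setting, it finds a tree of size $T^{O(\log|I|)}$ when one with $T$ leaves exists. On the second question, general disjunctions are exponentially stronger than variable branching for 0–1 packing problems, as disjoint triangles show (see Basu et al. 2020), and this remains so under a fixed gap tolerance.

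We show that for (1)–(3) a fixed tolerance changes both answers. One rule, which solves a linear program for each candidate set, is within a polynomial of the smallest tree on every instance. For sets of bounded size, the same rule is within a polynomial of every disjunction of the binary variables. The exponents do not depend on $m$ or $\ell$.

The results concern proofs of upper bounds, and we do not claim to find good feasible solutions. The competitor may use all single-row cuts, but not arbitrary multi-row cuts or disjunctions that involve $x$.

We write $q=\max_in_i\ge2$, $w_i=\max\{1,\lceil\log_2n_i\rceil\}$, $\omega=\lceil\log_2q\rceil$, and $u^+=\max\{u,0\}$. Bounds are computed over a nonempty polytope $P\subseteq\mathbb R^I_+$, and $z^*$ is the maximum of $cx$ over the points of $P$ that satisfy (2). We assume the following.

ASSUMPTION 1. *$P$ is down-closed: if $x\in P$ and $0\le x'\le x$, then $x'\in P$.*

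ASSUMPTION 2. *Every $x\in P$ satisfies*

$$\sum_{j\in N_i}x_{ij}\le1,\qquad i\in M.\tag{4}$$

ASSUMPTION 3. *The data are rational, and $P$ is given by a linear system, possibly with additional continuous variables.*

The basic example is the polytope given by (1), (3), and (4). Assumption 3 is needed only for running times. We use the minimax theorem in the following form.

PROPOSITION 1. *If $U$ and $V$ are nonempty polytopes and $f(u,v)$ is affine in each argument, then $\min_{u\in U}\max_{v\in V}f=\max_{v\in V}\min_{u\in U}f$.* □

In §2 we define the rule and show that its tree is small unless some node contains what we call a spread point. In §3 we show that a spread point forces every competitor to be large, which gives the main theorem. Cuts are added in §4, the exponents are shown to be necessary in §5, and §6 treats overlapping sets and open questions.

**2. A branching rule.** A *selection* $\sigma$ picks an index $\sigma(i)\in N_i$ for each $i\in M$. Let $\mathcal Y\subseteq\{0,1\}^I$ be the set of incidence vectors of selections. A *box* is a product $A=\prod_iA_i$ with $\varnothing\ne A_i\subseteq N_i$, and its value is

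$$v(A)=\max\{cx: x\in P,\ x_{ij}=0\text{ for }j\notin A_i\}.$$

A *complete branching* on set $i$ creates $n_i$ children, the $j$th of which has $A_i=\{j\}$. It can be carried out by $n_i-1$ dichotomies of Beale and Tomlin, and for $n_i=2$ it is the usual complementarity branching. Unless we say otherwise, trees consist of complete branchings. At a node, $B\subseteq M$ denotes the sets branched on so far.

Fix a cutoff $t>0$. A node is *closed* if its value is less than $t$, and *open* otherwise. At an open node with box $A$, let

$$K=\{x\in P: cx=t,\ x_{ij}=0\text{ for }j\notin A_i\},\qquad p_i(x)=\frac1t\sum_{j\in N_i}c_{ij}x_{ij}.$$

Then $K\ne\varnothing$ by Assumption 1, and the profit shares $p_i(x)$ sum to 1 on $K$.

DEFINITION 1. The *score* of a nonempty $U\subseteq M$ at an open node is

$$s(U)=\min\Big\{\tau: x\in K,\ \sum_{i\in U}\big(p_i(x)-\tau w_i\big)+\sum_{i\notin U}\big(p_i(x)-\tau w_i\big)^+\le0\Big\}.\tag{5}$$

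At an open node with $B\neq M$, the *share rule* branches on a set $i\notin B$ that maximizes $s(B\cup\{i\})$. Ties are broken arbitrarily. □

Problem (5) is a linear program, so the rule takes polynomial time per node. Its only parameter is $t$. An open node with $B=M$ contains a point of value $t$ that satisfies (2), so it cannot occur when $t>z^*$.

Let $\Theta(U)=\{\theta\in[0,1]^M:\theta_i=1\text{ for }i\in U\}$. Call a vector $\theta\ge0$ *$\tau$-valid* at an open node if

$$\sum_{i\in M}\theta_i\big(p_i(x)-\tau w_i\big)\ge0\qquad\text{for all }x\in K.\tag{6}$$

PROPOSITION 2. *We have $s(U)\ge\tau$ iff $\Theta(U)$ contains a $\tau$-valid vector.*

PROOF. The left-hand side of the inequality in (5) is continuous and strictly decreasing in $\tau$. Hence $s(U)\ge\tau$ iff that expression is nonnegative at $\tau$ for all $x\in K$. The expression equals the maximum of the left-hand side of (6) over $\theta\in\Theta(U)$. Now apply Proposition 1. □

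DEFINITION 2. Let $\tau>0$. At an open node, a point $x\in K$ is *$\tau$-spread* if $p_i(x)<\tau w_i$ for all $i\notin B$. □

The term, and the duality between spread objects and small fractional covers, are borrowed from work on thresholds (see Frankston et al. 2021). The next proof raises dual weights until one is tight, as Bar-Yehuda and Even (1981) do for vertex cover.

PROPOSITION 3. *Suppose that an open node has no $\tau$-spread point and that $\Theta(B)$ contains a $\tau$-valid vector $\theta$. Then $s(B\cup\{i\})\ge\tau$ for some $i\notin B$.*

PROOF. We have $B\ne M$, since otherwise every point of $K$ would be $\tau$-spread. By hypothesis, $\max_{i\notin B}(p_i(x)-\tau w_i)\ge0$ for every $x\in K$. Proposition 1 therefore gives a $\tau$-valid probability vector $\lambda$ supported on $M\setminus B$.

For each $\alpha\ge0$, the vector $\theta+\alpha\lambda$ is $\tau$-valid. Take the largest $\alpha$ for which it lies in $[0,1]^M$. It then has a component $i\notin B$ equal to 1, so it belongs to $\Theta(B\cup\{i\})$. Proposition 2 completes the proof. □

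LEMMA 1. *Suppose that no open node of the tree built by the share rule has a $\tau$-spread point. Then all leaves are closed, and there are at most $2^{1/\tau}$ of them.*

PROOF. We show by induction on the depth that $\Theta(B)$ contains a $\tau$-valid vector at every open node. At the root, take $\theta=0$. At an open node with this property, Proposition 3 shows that the rule branches on a set $i$ with $s(B\cup\{i\})\ge\tau$. By Proposition 2, some $\theta'\in\Theta(B\cup\{i\})$ is $\tau$-valid at this node. It remains so at the open children, because their sets $K$ are contained in that of the parent.

Evaluating (6) at any point $x$ of the parent's set $K$ gives

$$\tau\sum_{k\in B\cup\{i\}}w_k\le\tau\sum_{k\in M}\theta'_kw_k\le\sum_{k\in M}\theta'_kp_k(x)\le1.$$

Thus every leaf satisfies $\prod_{k\in B}n_k\le2^{1/\tau}$. The numbers $1/\prod_{k\in B}n_k$ sum to 1 over the leaves, which proves the bound. □

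**3. Lower bounds derived from spread points.** We compare the share rule with three kinds of proof, in increasing order of strength. Measuring a proof by the number of pieces in a cover is in the spirit of Basu et al. (2021).

DEFINITION 3. Let $z\ge z^*$.

(1) $T(z)$ is the least number of leaves of a tree whose leaves all have value at most $z$.

(2) $C(z)$ is the least number of boxes of value at most $z$ that cover all selections.

(3) $D(z)$ is the least number of convex sets $Y_k\subseteq\operatorname{conv}\mathcal Y$ that cover $\mathcal Y$ and satisfy $cx\le z$ whenever $x\in P$, $y\in Y_k$, and $x\le y$. □

Clearly $D(z)\le C(z)\le T(z)$. The number $C(z)$ is a lower bound for trees that split sets in any manner or branch on single variables $y_{ij}$. It is also a lower bound on the number of LP-certified nogoods in schemes such as that of Hu et al. (2008), even if their master problem is solved at no cost. The number $D(z)$ is a lower bound for trees that branch on arbitrary linear disjunctions of $y$, and on the number of Benders cuts with which an exact integer master problem proves $z$.

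Our main result is the following.

THEOREM 1. *Let $P$ satisfy Assumptions 1 and 2, let $t>0$ and $0<\eta<1$, and suppose that $z=(1-\eta)t\ge z^*$. The share rule with cutoff $t$ closes all leaves, and their number is at most*

$$\min\Big\{T(z)^{2/\eta},\ C(z)^{\omega/\eta},\ D(z)^{3\omega/\eta^2}\Big\}.$$

*If $q=2$, their number is also at most $C(z)^{1/(2\eta)}$.*

For example, take $q=2$ and $t=(1+\epsilon)z^*$. The tree that certifies a relative gap of $\epsilon$ then has at most $T(z^*)^{(1+\epsilon)/(2\epsilon)}$ leaves. Strong branching has no guarantee of this kind.

EXAMPLE 1. Take three pairs with unit profits and the eight rows $x_{1j}+x_{2j'}+x_{3j''}\le1$. With (4), this part has value $2,2,\frac32,1$ after $0,1,2,3$ of its pairs have been branched on.

Add $n$ separate blocks. Each has a pair $(u,u')$, a singleton set $u''$, rows $u+u''\le1$ and $u'+u''\le1$, and profit $1/n$ on each variable. Branching on its pair lowers the value of a block from $3/(2n)$ to $1/n$.

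Let $t=3$. A rule that prefers two positive bound improvements to two zero improvements branches on all $n$ blocks first. All these nodes have value at least 3, so the rule creates at least $2^n$ leaves. On the other hand, $T(5/2)\le8$. Theorem 1 with $\eta=1/6$ shows that the share rule creates at most 512 leaves, for every $n$. □

We now prove Theorem 1. Scale $c$ so that $t=1$. In Propositions 4–6, $\bar x$ is a $\tau$-spread point at some open node, $p_i=p_i(\bar x)$, and $z=1-\eta$. Each set $i\in B$ contains at most one positive component of $\bar x$. The first proof is a delayer argument of the kind used by Pudlák and Impagliazzo (2000).

PROPOSITION 4. *$T(z)>2^{\eta/(2\tau)}$.*

PROOF. Walk down a tree with $T(z)$ leaves, all of value at most $z$. At a branching on $i\in B$, enter a child that keeps the positive component of $\bar x$ in set $i$, if there is one. At a branching on $i\notin B$, enter a child with the fewest leaves below it.

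Let $J$ consist of the sets $i\notin B$ with $n_i\ge2$ met on the way. Then $T(z)\ge\prod_{i\in J}n_i$. Setting $\bar x$ to 0 on the sets in $J$ gives a point of $P$ that is allowed at the leaf reached. Hence $J\ne\varnothing$ and

$$\eta\le\sum_{i\in J}p_i<\tau\sum_{i\in J}w_i\le2\tau\log_2T(z).\qquad\square$$

PROPOSITION 5. *$C(z)>e^{\eta/(\tau\omega)}$. If $q=2$, then $C(z)>4^{\eta/\tau}$.*

PROOF. Choose $0<\pi<\tau\omega$ with $p_i\le\pi$ for all $i\notin B$. For a box $A$ of value at most $z$, let $u_i=\sum_{j\notin A_i}c_{ij}\bar x_{ij}$. Assumption 1 implies $\sum_iu_i\ge\eta$.

Draw a selection $\sigma$ with independent components. For $i\in B$, let $\sigma(i)$ be the index allowed at the node of $\bar x$. For $i\notin B$, choose $j$ with probability $c_{ij}\bar x_{ij}/p_i$, or arbitrarily if $p_i=0$. In each case $\Pr(\sigma(i)\in A_i)\le e^{-u_i/\pi}$: if $u_i>0$, this probability is 0 for $i\in B$ and $1-u_i/p_i$ for $i\notin B$. Thus $\Pr(\sigma\in A)\le e^{-\eta/\pi}$, and a cover needs at least $e^{\eta/\pi}$ boxes.

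Now let $q=2$. For a pair $i\notin B$, choose the probabilities so that

$$\Pr(\sigma(i)=1)\le4^{-c_{i2}\bar x_{i2}/\pi},\qquad\Pr(\sigma(i)=2)\le4^{-c_{i1}\bar x_{i1}/\pi}.$$

This is possible because the two bounds sum to at least $2\cdot4^{-p_i/(2\pi)}\ge1$. Then $\Pr(\sigma(i)\in A_i)\le4^{-u_i/\pi}$ for every $i$, and the same argument applies. □

For general disjunctions we use the following lemma, which is needed again in §4. Minima of vectors are taken componentwise.

LEMMA 2. *Let $u,\gamma\in\mathbb R^I_+$, where $u$ satisfies (4) and $\gamma u=1$, and let $\pi>0$. Suppose that each set $i$ either contains at most one positive component of $u$ or satisfies $\sum_j\gamma_{ij}u_{ij}\le\pi$. Let $Y_1,\dots,Y_L\subseteq\operatorname{conv}\mathcal Y$ be convex sets that cover $\mathcal Y$, with $\gamma\min\{u,y\}\le1-\eta$ for every $y$ in their union. Then $L>e^{\eta^2/(4\pi)}$.*

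PROOF. We may replace $Y_k$ by $\operatorname{conv}(Y_k\cap\mathcal Y)$ and discard empty sets. Let $\beta=\eta/2$ and $\kappa=\beta/\pi$.

Draw a selection $\sigma$ with independent components, and let $y^\sigma$ be its incidence vector. If $u$ has at most one positive component in set $i$, fix $\sigma(i)$ so that $u_{ij}=0$ for $j\ne\sigma(i)$. Otherwise choose each $j$ with probability at least

$$\frac{u_{ij}(1+\kappa\gamma_{ij})}{1+\beta}.\tag{7}$$

This is possible because the numbers (7) sum to at most $(1+\kappa\pi)/(1+\beta)=1$.

Fix $k$. For $y\in Y_k$,

$$\max_{0\le\mu\le\gamma}\mu(u-y)=\gamma u-\gamma\min\{u,y\}\ge\eta.$$

By Proposition 1, there is a single $\mu$ with $0\le\mu\le\gamma$ such that $\mu y\le\mu u-\eta$ for all $y\in Y_k$. Put $h_i=\sum_j\mu_{ij}u_{ij}$ and $h=\sum_ih_i\le1$.

For a set in which $\sigma(i)$ is random, we use (7), the inequality $1-e^{-\xi}\ge\xi/(1+\xi)$ for $\xi\ge0$, and $\mu\le\gamma$. They give

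$$\mathbb E\,e^{-\kappa\mu_{i\sigma(i)}}\le1-\sum_{j\in N_i}\frac{u_{ij}(1+\kappa\gamma_{ij})}{1+\beta}\cdot\frac{\kappa\mu_{ij}}{1+\kappa\mu_{ij}}\le1-\frac{\kappa h_i}{1+\beta}\le e^{-\kappa h_i/(1+\beta)}.$$

The final bound also holds when $\sigma(i)$ is fixed, since then $\mu_{i\sigma(i)}\ge h_i$. By independence and Markov's inequality,

$$\Pr(y^\sigma\in Y_k)\le\Pr(\mu y^\sigma\le h-\eta)\le\exp\Big(\kappa(h-\eta)-\frac{\kappa h}{1+\beta}\Big)<e^{-\kappa(\eta-\beta)}=e^{-\eta^2/(4\pi)}.$$

These probabilities sum to at least 1 over $k$, and the lemma follows. □

PROPOSITION 6. *$D(z)>e^{\eta^2/(4\tau\omega)}$.*

PROOF. Let the sets $Y_k$ be as in Definition 3. For $y\in Y_k$, the point $x=\min\{\bar x,y\}$ lies in $P$ and satisfies $x\le y$. Hence $cx\le1-\eta$. Apply Lemma 2 with $u=\bar x$, $\gamma=c$, and $\pi=\tau\omega$. □

PROOF OF THEOREM 1. If one of $T(z)$, $C(z)$, $D(z)$ equals 1, Propositions 4–6 exclude $\tau$-spread points for every $\tau$. Lemma 1 then gives a single closed leaf. Otherwise take, in turn,

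$$\frac1\tau=\frac{2\log_2T(z)}\eta,\qquad\frac{\omega\ln C(z)}\eta,\qquad\frac{4\omega\ln D(z)}{\eta^2},$$

and, when $q=2$, also $1/\tau=\log_2C(z)/(2\eta)$. In each case the corresponding strict inequality in Propositions 4–6 shows that no open node has a $\tau$-spread point. Lemma 1 bounds the number of leaves by $2^{1/\tau}$. Since $\ln2<1$ and $4\ln2<3$, the stated bounds follow. □

**4. Branch-and-cut with all single-row facets.** In this section $z^*$ is the optimal value of (1)–(3). Let $X_r$ be the set of points that satisfy (2), (3), and row $r$ of (1). Its convex hull $PS_r$ is the complementarity knapsack polytope of that row.

Let $T^{*}$ and $C^{*}$ be the numbers of Definition 3 for $P^{*}=\bigcap_rPS_r$. Fixing variables at 0 defines a face of $PS_r$. Hence these numbers also account for all single-row cuts that are valid only at a node.

The binary model has its own single-row cuts, such as lifted flow covers. For a down-closed set $X\subseteq[0,1]^I$, let

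$$H(X)=\operatorname{conv}\{(x,y):x\in X,\ y\in\mathcal Y,\ x\le y\}.$$

The polytope $R=\bigcap_rH(X_r)$ satisfies all such cuts. Define $D^{*}(z)$ like $D(z)$, with $(x,y)\in R$ in place of $x\in P$ and $x\le y$.

Optimizing over $P^{*}$ or $R$ is NP-hard. Nevertheless, the share rule can compete with both.

THEOREM 2. *Given (1)–(3) with rational data and a rational $\delta\in(0,1]$, one can construct, in time polynomial in the input size and $1/\delta$, a polytope $Q$ that contains all feasible solutions, satisfies Assumptions 1–3, and has the following property. If $t>0$, $0<\eta<1$, $z\ge z^*$, and $(1+\delta)z\le(1-\eta)t$, then the share rule on $Q$ closes all leaves, and their number is at most*

$$\min\Big\{T^{*}(z)^{2/\eta},\ C^{*}(z)^{\omega/\eta},\ D^{*}(z)^{3\omega/\eta^2}\Big\}.$$

PROOF. Let $g_r=\delta b_r/m$ and $G=\lfloor m+m/\delta\rfloor$. Let $\tilde X_r$ consist of the points that satisfy (2), (3), and

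$$\sum_{i\in M}\Big\lceil\sum_{j\in N_i}a^r_{ij}x_{ij}/g_r\Big\rceil\le G.$$

This set is down-closed, and $X_r\subseteq\tilde X_r\subseteq(1+\delta)X_r$.

We describe $H(\tilde X_r)$ by the usual network formulation of a dynamic program (Martin et al. 1990). The nodes are the pairs $(i,k)$ with $0\le i\le m$ and $0\le k\le G$. For each $j\in N_i$ and $k\le k'$, there is an arc from $(i-1,k)$ to $(i,k')$ with label $ij$. Its level is $\min\{1,(k'-k)g_r/a^r_{ij}\}$, or 1 if $a^r_{ij}=0$.

Send a unit flow from $(0,0)$ to layer $m$. Let $y_{ij}$ be the total flow on the arcs labeled $ij$. Require $x_{ij}$ to lie between 0 and the sum of flow times level on those arcs. By path decomposition and down-closedness, this system projects onto $H(\tilde X_r)$.

Let $\tilde R=\bigcap_rH(\tilde X_r)$, and let $Q$ be its projection on $x$. Then $Q$ contains all feasible solutions and satisfies Assumptions 1–3. Moreover,

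$$(x,y)\in\tilde R\ \Longrightarrow\ (x/(1+\delta),y)\in R.\tag{8}$$

In particular, $Q\subseteq(1+\delta)P^{*}$. A box of value at most $z$ for $P^{*}$ thus has value at most $(1-\eta)t$ for $Q$, and the first two bounds follow from Theorem 1.

For the third bound, scale so that $t=1$. Let $\bar x$ be a $\tau$-spread point at an open node, and choose $\bar y$ with $(\bar x,\bar y)\in\tilde R$. For each $r$, the point $(\bar x,\bar y)$ is the mean of a random point $(x',y')$ with $x'\in\tilde X_r$, $y'\in\mathcal Y$, and $x'\le y'$. In a set $i\in B$, the vector $x'$ vanishes off the index allowed at the node. We may therefore assume that $y'$, and hence $\bar y$, selects that index.

Given $y\in\operatorname{conv}\mathcal Y$, modify the random point in each set $i$ as follows. If $y'$ selects $j$, leave the set unchanged with probability $\min\{1,y_{ij}/\bar y_{ij}\}$. Otherwise put $x'_{ij}=0$ and select an index $j'$ with probability proportional to $(y_{ij'}-\bar y_{ij'})^+$.

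The new random point is of the same kind as the old one. Its mean is $(x,y)$, where $x_{ij}=\bar x_{ij}\min\{1,y_{ij}/\bar y_{ij}\}$, and $x_{ij}=0$ if $\bar y_{ij}=0$. This mean does not depend on $r$, so $(x,y)\in\tilde R$.

Put $\gamma_{ij}=c_{ij}\bar x_{ij}/\bar y_{ij}$, with $\gamma_{ij}=0$ if $\bar y_{ij}=0$. Then $\gamma_{ij}\bar y_{ij}=c_{ij}\bar x_{ij}$ and $cx=\gamma\min\{\bar y,y\}$. If $y$ lies in one of the sets that define $D^{*}(z)$, then (8) gives $cx\le(1+\delta)z\le1-\eta$. Lemma 2 with $u=\bar y$ and $\pi=\tau\omega$ yields $D^{*}(z)>e^{\eta^2/(4\tau\omega)}$. We conclude by Lemma 1, as in the proof of Theorem 1. □

The additional variables that describe $Q$ are continuous, and the rule never branches on them.

**5. Necessity of the exponents.** A *polynomial-time rule* receives the instance, the cutoff, and the path to an open node, and returns an unbranched set in polynomial time. For $q=2$ and $\eta=1/(2k)$, the share rule achieves the exponent $k$. This is essentially the best possible.

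We use two known results on minimum vertex cover in $k$-uniform hypergraphs, $k\ge3$. Approximating it within any constant less than $k-1$ is NP-hard (Dinur, Guruswami, Khot, and Regev 2005). Under the unique games conjecture, the same holds for any constant less than $k$ (Khot and Regev 2008).

THEOREM 3. *Suppose that NP $\ne$ RP.*

(1) *Let $k\ge3$ be an integer, $\eta=1/(2k)$, and $\alpha<k-1$. No polynomial-time rule closes all leaves with at most $T((1-\eta)t)^\alpha$ leaves on all instances with $q=2$ that satisfy Assumptions 1–3. Under the unique games conjecture, this holds for every $\alpha<k$.*

(2) *Even if $q=2$ and $P$ is given by (1), (3), and (4), no polynomial-time rule achieves one constant exponent for all $\eta>0$.*

PROOF. Take a $k$-uniform hypergraph with vertex set $M$, edge set $E\ne\varnothing$, and vertex cover number $\nu$. Give each vertex a pair of variables with unit profits. Let $P$ consist of the points $x\ge0$ for which some probability vector $\lambda$ on $E$ satisfies

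$$2x_{ij}\le\sum_{e\ni i}\lambda_e,\qquad ij\in I.$$

Assumptions 1–3 hold, and a node has value $k-\frac12\min_{e\in E}|e\cap B|$. With $t=k$, a node is closed iff $B$ is a vertex cover. Its value is then at most $k-\frac12=(1-\eta)t$. Hence $T((1-\eta)t)\le2^\nu$.

Suppose that a rule produces at most $2^{\alpha\nu}$ leaves. Follow it from the root, entering a uniformly random child at each step. The path has length more than $\alpha\nu+1$ with probability at most $1/2$. So in polynomial time we find a vertex cover of size at most $\alpha\nu+1$ with probability at least $1/2$. Since bounded values of $\nu$ can be handled by enumeration, this approximates $\nu$ within any constant greater than $\alpha$. The first statement follows.

For the second, make each $\lambda_e$ a singleton set with profit $m+1$, where $m$ is the number of vertices. Use the rows

$$\sum_{e\in E}\lambda_e\le1,\qquad2x_{ij}+\sum_{e\not\ni i}\lambda_e\le1.$$

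Branching on a singleton has no effect, so let $B$ record only the pairs. For fixed $\lambda$, the best objective value at a node is

$$\Big(m-\frac{|B|}2\Big)\Big(1-\sum_e\lambda_e\Big)+\sum_e\lambda_e\Big(m+1+k-\frac{|e\cap B|}2\Big).$$

The node therefore has value $m+1+k-\frac12\min_e|e\cap B|$. Repeat the argument with $t=m+1+k$, $\eta=1/(2t)$, and $k>\alpha+1$. □

The comparison with $C(z)$ must also depend on $q$.

PROPOSITION 7. *Let $\eta=1/3$, and let $\alpha$ be a constant. Unless P = NP, no polynomial-time algorithm covers the selections by at most $C((1-\eta)t)^\alpha$ boxes of value less than $t$ on all instances that satisfy Assumptions 1–3.*

PROOF. Let $m=1$, and take a 3-uniform hypergraph on $N_1$. Define $P$ by $0\le3x_{1j}\le\sum_{e\ni j}\lambda_e$, where $\lambda$ is a probability vector on the edges. Take unit profits and $t=1$. A box has value less than 1 iff it contains no edge, and its value is then at most $2/3$.

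If the hypergraph is 2-colorable, then $C(2/3)\le2$, and the algorithm would color it with at most $2^\alpha$ colors. Coloring a 2-colorable 3-uniform hypergraph with any constant number of colors is NP-hard (Dinur, Regev, and Smyth 2005). □

Finally, the order $1/\eta^2$ in the comparison with $D(z)$ is necessary, even if the tree may be chosen with unlimited computation.

THEOREM 4. *For each rational $\eta\in(0,1/4)$ and infinitely many $m$, there are an instance with $m$ pairs, with $P$ given by (1), (3), and (4), and a cutoff $t$ such that $D((1-\eta)t)\le2^{20\eta^2m}$, while every tree whose leaves are all closed has at least $2^{m/40}$ leaves.*

PROOF. Let $m$ be large, with $m/40$ and $(\frac12+2\eta)m$ integers. The binary entropy of $\frac12+2\eta$ is at least $1-16\eta^2$. So a uniformly random selection agrees with a given one in exactly $(\frac12+2\eta)m$ sets with probability at least $2^{-16\eta^2m}/(m+1)$.

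Draw $\lceil m(m+1)2^{16\eta^2m}\rceil$ selections independently. With probability at least $1-2^me^{-m}>0$, every selection agrees with one of them in at least $(\frac12+2\eta)m$ sets. Fix such a family $\Sigma$. For large $m$, we have $|\Sigma|\le2^{20\eta^2m}$.

Take unit profits, $t=(1-\eta)m$, and the rows

$$\sum_{i\in M}x_{i\rho(i)}\le m/2,\qquad\rho\in\Sigma.$$

The sets $Y_\rho=\{y\in\operatorname{conv}\mathcal Y:\sum_iy_{i\rho(i)}\ge(\frac12+2\eta)m\}$ cover $\mathcal Y$. If $x\in P$, $y\in Y_\rho$, and $x\le y$, then

$$cx\le m/2+(\tfrac12-2\eta)m\le(1-\eta)t.$$

This proves the bound on $D$.

At a node of a tree, let $Z_\rho$ be the number of branchings that agree with $\rho$ minus the number that disagree. Let $x$ equal 1 on the chosen variable of each branched pair, 0 on the other variable, and $\frac12$ on all unbranched pairs. The left-hand side of row $\rho$ at $x$ is $(m+Z_\rho)/2$. If $Z_\rho\le\eta m$ for all $\rho$, then $(1-\eta)x\in P$, and the node is open.

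Walk down the tree uniformly at random, stopping at a leaf or after $m/40$ steps. Each $Z_\rho$ is a martingale with increments bounded by 1. By the Azuma–Hoeffding inequality, its final value exceeds $\eta m$ with probability at most $e^{-20\eta^2m}$. The walk therefore stops at a closed node with probability at most $(2/e)^{20\eta^2m}\le\frac12$.

Hence the leaves of depth greater than $m/40$ have total probability at least $\frac12$. Each has probability at most $2^{-m/40-1}$, so there are at least $2^{m/40}$ of them. □

**6. Extensions and further research.** The method applies to overlapping sets (Fischer and Pfetsch 2018) when the conflict graph has bounded degree. Replace (2) by the requirement that the support of $x$ be stable in a graph of maximum degree $\Delta\ge1$. Branching on a variable fixes either that variable or all its neighbors at 0. Apply the share rule with each variable as its own set, of weight 1. Let $C(z)$ be the least number of vertex subsets such that every stable set lies in one of them, and each has LP value at most $z$.

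PROPOSITION 8. *If $P$ is down-closed, $t>0$, $0<\eta<1$, and $z=(1-\eta)t$ is at least the optimal value, this rule closes all leaves with at most $C(z)^{8\Delta^3/\eta}$ leaves.*

PROOF. Lemma 1 holds with two children per branching. Let $\bar x$ be $\tau$-spread. The branched variables in its support have no neighbors in the support. Form a random stable set by taking these variables, marking each other variable of the support independently with probability $1/(\Delta+1)$, and adding the marked variables that have no marked neighbor. Each unbranched variable of the support is added with probability at least $1/(e(\Delta+1))$.

Consider a subset of value at most $z$. If it omits a branched variable of the support, it never contains the random set. Otherwise it omits more than $\eta/\tau$ unbranched variables of the support. More than $\eta/(\tau(\Delta^2+1))$ of these are at pairwise distance at least 3, and they are added independently. Since $(\Delta+1)(\Delta^2+1)\le4\Delta^3$, we obtain $C(z)>\exp(\eta/(4e\Delta^3\tau))$. The bound follows as in Theorem 1, using $4e\ln2<8$. □

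Three questions remain open. The instances in Theorem 3(1) use additional variables, and we do not know whether the order $1/\eta$ is necessary when $P$ is given by explicit knapsack rows. Proposition 7 uses arbitrary subsets of a set, so a better dependence on $q$ may be possible against trees that split each set only along a fixed order. Finally, Lemma 1 holds for any down-closed relaxation, but the lower bounds of §3 use the structure of (2). It would be useful to have analogous bounds, with exponents independent of the number of variables, for cardinality and semi-continuous constraints.
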